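\documentclass[a4paper,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[textheight=630pt,textwidth=468pt,centering]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\W}{\overrightarrow{W}}
\newcommand{\Z}{\overrightarrow{Z}}
\newcommand{\V}{\overrightarrow{V}}
\newcommand{\GG}{\overrightarrow{G}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Optimal step sizes for deep linear networks]{Optimal step sizes for the convergence of gradient descent in linear neural networks}
\author{Claude}
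\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an explicit bound on the step sizes under which gradient descent for a deep linear network with square loss decreases the loss monotonically and converges to a critical point. Depth, widths, data and initialization are arbitrary. In the worst case, the bound is optimal up to the factor $5.3$, jointly in the depth, the conditioning of the data, the size of the target and the imbalance of the initialization. The factor tends to one as the relative initial error tends to zero. The result contains the convergence theorem of Nguegnang, Rauhut and Terstiege. For balanced networks of depth $N$ it allows step sizes of order $N^{-1}$ instead of $N^{-3}$. The input data need not have full rank, and a second form of the bound does not involve their smallest singular value at all.
\end{abstract}

\maketitle

\section{Introduction}

Neural networks are trained by gradient methods, whose success depends on the step size. The classical rule is to stay below $2/B$, where $B$ is a Lipschitz constant of the gradient. For deep networks there is no global Lipschitz constant, and the sublevel sets of the loss are unbounded. One therefore has to find out which curvature the iterates can meet, and this depends in turn on the step size. The difficulty is already present for \emph{linear} networks, which are the subject of this article.

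The gradient flow of a linear network with layers $W_1,\dots,W_N$ conserves the imbalance matrices $W_{j+1}^TW_{j+1}-W_jW_j^T$ \cite{ACH,DHL}. This was used in \cite{CLC,BRTW} to prove that the flow converges. Nguegnang, Rauhut and Terstiege \cite{NRT} obtained the corresponding theorem for gradient descent: for input data of full rank and any initialization, the iterates converge to a critical point if the step sizes are not summable and obey an explicit bound. For balanced initializations the bound they derive is of order $N^{-3}$, and for imbalances of order one it decays faster than exponentially in $N$. Their experiments indicate that it is not sharp.

We determine the correct bound. To an initialization we attach two vectors $\alpha,\beta\in(0,\infty)^N$, which are the squared weights of two scalar networks whose imbalances enclose those of the given one. The relevant curvature is $\|X\|^2S$, where $X$ is the input data matrix and
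\[
S=\sum_{j=1}^N\alpha_1\cdots\alpha_{j-1}\,\beta_{j+1}\cdots\beta_N .
\]
Theorem~\ref{thm:main} gives monotone descent and convergence for step sizes up to $2/((1+4.3u)\|X\|^2S)$, where $u\in(0,1]$ is the relative initial error. Theorem~\ref{thm:optimal} shows that this conclusion fails for every step size above $2/(\|X\|^2S)$, even if $u$ is arbitrarily small. Our condition is always weaker than the one in \cite{NRT}. It allows step sizes of order $N^{-1}$ for balanced initializations, and also for orthogonal initializations with a vanishing last layer, for which \cite{NRT} requires step sizes of order at most $N^{2-2N}$. Moreover, the full rank assumption is not needed, and the dependence on the smallest singular value of $X$ can be removed.

As in \cite{NRT}, we pay for the imbalance created by the discretization with the decrease of the loss, an idea that goes back to \cite{DHL}, and we conclude with the {\L}ojasiewicz-type theorem of \cite{AMA}. The gain has two sources. First, a maximum principle across the layers bounds partial products of the weight matrices directly, so that we do not have to estimate the Hessian by multiplying norms of single layers. Second, we control the newly created imbalance summed over all layers, and we show that $S$ is stable under such perturbations.

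\medskip

Let us comment on further related work. Convergence with a linear rate is known under additional hypotheses, for example under a deficiency margin, with step sizes of order $N^{-3}$ \cite{ACGH}, for special initializations \cite{WWM}, and for two layers under nondegeneracy conditions \cite{XMTMV,ZP}. The recent extension of \cite{NRT} to stochastic gradient descent \cite{NBRT} concerns a regularized loss. Necessary conditions on the step size, of order $N^{-1}$, follow from the linear stability of minimizers \cite{NS,MM}; see also \cite{CGMR}. Fang, Calhoun and Bi \cite{FCB} compute the largest Hessian eigenvalue at the flattest and at the balanced global minimizers, and deduce the exact threshold for \emph{local} convergence. They also observe that the gains of a signal increase along a balanced network, and that minimizers with product $W$ and imbalances of norm at most $\delta$ satisfy $\|W_j\|^2\le\|W\|^{2/N}+2(N-1)\delta$. Our Lemma~\ref{lem:maximum} rests on the same kind of monotonicity. Our theorem, in contrast to theirs, covers the whole trajectory from an arbitrary initialization. Imbalances are used to bound convergence rates of the flow in \cite{MVM}, and the corresponding worst case over networks with prescribed imbalances is studied in \cite{Imb}. For $\alpha=\beta$, the number $S$ is the sharpness of a scalar network at a minimizer, which is central in \cite{KNSC}.

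\medskip

Section~\ref{sec:results} recalls the theorem of \cite{NRT} and states our results. Convergence is proved in Section~\ref{sec:critical}. Section~\ref{sec:almost} describes the limit for almost all initializations, and Section~\ref{sec:optimal} contains the examples that establish optimality.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or of a tuple of matrices. Norms of Hessians are operator norms with respect to $\|\cdot\|_F$. The pseudoinverse of $A$ is $A^+$, and $A\preceq B$ means that $B-A$ is positive semidefinite. For a tuple $\W=(W_1,\dots,W_N)$ we set $W_{q:p}=W_q\cdots W_p$ and $W=W_{N:1}$. For $\alpha\in\RR^N$ we set $\alpha_{p:q}=\alpha_p\cdots\alpha_q$. Empty products ($q=p-1$) equal the identity. Inequalities between vectors, and sums of a vector and a scalar, are understood entrywise.

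\section{Linear neural networks and step size conditions}\label{sec:results}

Let $N\ge2$, and let $X\in\RR^{d_0\times m}$, $X\ne0$, and $Y\in\RR^{d_N\times m}$ be data matrices. For weight matrices $W_j\in\RR^{d_j\times d_{j-1}}$ the square loss is
\[
L^N(\W)=L^1(W_N\cdots W_1),\qquad L^1(W)=\tfrac12\|Y-WX\|_F^2 .
\]
Gradient descent with step sizes $\eta_k>0$ is the iteration
\begin{equation}\label{GD}
\W(k+1)=\W(k)-\eta_k\nabla L^N(\W(k)),\qquad k\in\NN_0 .
\end{equation}
Let $d=\rank X$, let $\sigma$ be the smallest nonzero singular value of $X$, and put $\kappa=\|X\|/\sigma$. Let $\Pi=XX^+$ be the orthogonal projection onto the range of $X$, and let $W_*=YX^+$ be the least squares solution. Then
\begin{equation}\label{split}
L^1(W)=\tfrac12\|(W-W_*)X\|_F^2+L^1(W_*).
\end{equation}
We measure the initial error by
\[
\rho=\|(W(0)-W_*)X\|_F\le\sqrt{2L^N(\W(0))}.
\]
If $\rho=0$, then $\W(0)$ is a global minimizer and the iteration is stationary. The imbalance matrices of a tuple are
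\[
D_1(\W)=W_2^TW_2-W_1\Pi W_1^T,\qquad D_j(\W)=W_{j+1}^TW_{j+1}-W_jW_j^T\quad(2\le j\le N-1).
\]
If $XX^T$ is invertible, then $\Pi=I$ and this is the usual definition. Following \cite{NRT}, a tuple has \emph{balancedness constant} $\delta$ if $\|D_j(\W)\|\le\delta$ for all $j$. It is \emph{balanced} if this holds with $\delta=0$.

\subsection{The known condition}

\begin{theorem}[{\cite[Theorem 2.4]{NRT}}]\label{thm:NRT}
Let $XX^T$ be invertible, and let $\W(0)$ have balancedness constant $\vartheta\delta$, where $\delta>0$ and $0\le\vartheta<1$. Put
\begin{gather*}
M=\sigma^{-1}\Big(\sqrt{2L^N(\W(0))}+\|Y\|\Big),\qquad K_\delta=M^{2/N}+(N+1)^2\delta,\\
B_\delta=2eNK_\delta^{N-1}\|X\|^2+\sqrt eNK_\delta^{N/2-1}\|XY^T\|.
\end{gather*}
If $\sum_k\eta_k=\infty$ and
\begin{equation}\label{old}
\eta_k\le 2\Big(B_\delta+\frac{4L^N(\W(0))}{(1-\vartheta)\delta}\Big)^{-1}\quad\text{for all }k,
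\end{equation}
then $\W(k)$ converges to a critical point of $L^N$.
\end{theorem}

\subsection{The optimal condition}

We describe the imbalance by two vectors instead of one number.

\begin{definition}
A pair $\alpha,\beta\in(0,\infty)^N$ is an \textbf{envelope} of $\W$ if $\alpha_{1:N}\le\beta_{1:N}$ and
\begin{equation}\label{envelope}
(\alpha_{j+1}-\alpha_j)I\preceq D_j(\W)\preceq(\beta_{j+1}-\beta_j)I\quad\text{for }j=1,\dots,N-1 .
\end{equation}
With any pair $\alpha,\beta\in(0,\infty)^N$ we associate the numbers
\[
a=\sqrt{\alpha_{1:N}},\qquad b=\sqrt{\beta_{1:N}},\qquad S_j=\alpha_{1:j-1}\beta_{j+1:N},\qquad S=S(\alpha,\beta)=\sum_{j=1}^NS_j .
\]
\end{definition}

Every tuple has an envelope with any prescribed values $0<a\le b$. Indeed, take the smallest and the largest eigenvalue of $D_j(\W)$ as the $j$-th increments of $\alpha$ and $\beta$. This fixes both vectors up to additive constants, which are then determined by positivity and by $a$ and $b$.

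\begin{theorem}\label{thm:main}
Let $\rho>0$, and let $(\alpha,\beta)$ be an envelope of $\W(0)$ such that
\begin{equation}\label{A}
a\|X\|\ge\|W_*X\|+\rho. \tag{A}
\end{equation}
Assume that at least one of the following two conditions holds:
\begin{gather}
b\ge\|W_*\|+\rho/\sigma, \tag{B1}\label{B1}\\
a\ge\|W_*\|\quad\text{and}\quad\beta_1\ge\|W_1(0)\Pi\|_F^2+3d\,\alpha_1. \tag{B2}\label{B2}
\end{gather}
Put $u=\rho/(a\|X\|)\in(0,1]$. If $\sum_k\eta_k=\infty$ and
\begin{equation}\label{step}
0<\eta_k\le\frac{2}{(1+4.3\,u)\,\|X\|^2\,S(\alpha,\beta)}\quad\text{for all }k\in\NN_0,
\end{equation}
then $L^N(\W(k))$ is nonincreasing and $\W(k)$ converges to a critical point of $L^N$.
\end{theorem}

The smallest values of $a$ and $b$ allowed by \eqref{A} and \eqref{B1} satisfy $a\le b\le\kappa a$, because $\sigma\|W_*\|\le\|W_*X\|\le\|X\|\|W_*\|$. In particular, the theorem applies to every initialization with $\rho>0$. Note also that \eqref{envelope} forces $\beta_j-\alpha_j$ to be nondecreasing in $j$. The next result shows that \eqref{step} is optimal, up to the factor $1+4.3u$, for all pairs with these two properties.

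\begin{theorem}\label{thm:optimal}
Let $N\ge2$ and $X\neq0$. Let $\alpha,\beta\in(0,\infty)^N$ be such that $\beta_j-\alpha_j$ is nondecreasing and $a\le b\le\kappa a$, and let
\[
\eta>\frac{2}{\|X\|^2S(\alpha,\beta)} .
\]
In each of the following cases there are labels $Y$ with $Y=W_*X$, and initializations with envelope $(\alpha,\beta)$ satisfying \eqref{A} and \eqref{B1} with arbitrarily small $\rho>0$, for which gradient descent with constant step size $\eta$ behaves as stated.
\begin{itemize}
\item[(a)] If $\rank X\ge2$ and $d_1=\dots=d_N=2$, the first step increases the loss.
\item[(b)] If $\alpha_j=\beta_j=a^{2/N}$ for all $j$, so that $S=Na^{2-2/N}$, the iterates do not converge. Here the widths are arbitrary.
\end{itemize}
\end{theorem}

We restate the two theorems in the parameters of Theorem~\ref{thm:NRT}. Let $XX^T$ be invertible, $M>0$ and $\delta\ge0$. Consider all widths, labels and initializations with balancedness constant $\delta$ and $\sqrt{2L^N(\W(0))}+\|Y\|\le\sigma M$. Let $\eta^*(N,X,M,\delta)$ be the supremum of the numbers $\bar\eta$ such that, on all these problems, every nonsummable sequence of step sizes in $(0,\bar\eta]$ gives a nonincreasing loss and convergence to a critical point. Define $s,t>0$ and $S_{M,\delta}$ by
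\[
\prod_{i=0}^{N-1}(s+i\delta)=\frac{M^2}{\kappa^2},\qquad\prod_{i=0}^{N-1}(t+i\delta)=M^2,\qquad
S_{M,\delta}=\sum_{j=1}^N\ \prod_{i=N-j+1}^{N-1}(s+i\delta)\prod_{i=j}^{N-1}(t+i\delta).
\]

\begin{corollary}\label{cor:threshold}
If $XX^T$ is invertible and $d_0\ge2$, then for all $N\ge2$, $M>0$ and $\delta\ge0$,
\[
\frac{1}{5.3}\cdot\frac{2}{\|X\|^2S_{M,\delta}}\le\eta^*(N,X,M,\delta)\le\frac{2}{\|X\|^2S_{M,\delta}} .
\]
The lower bound also holds for $d_0=1$.
\end{corollary}

\begin{proof}
Let $\alpha_j=s+(N-j)\delta$ and $\beta_j=t+(j-1)\delta$. Then $a=M/\kappa$, $b=M$ and $S=S_{M,\delta}$. A tuple has this envelope if and only if it has balancedness constant $\delta$. Since $\|W_*X\|\le\|Y\|$ and $\|W_*\|\le\|Y\|/\sigma$, all problems under consideration satisfy \eqref{A} and \eqref{B1}, and Theorem~\ref{thm:main} gives the lower bound. If $Y=W_*X$, then \eqref{A} says precisely that $\sqrt{2L^N(\W(0))}+\|Y\|\le\sigma M$. Hence Theorem~\ref{thm:optimal}(a) gives the upper bound.
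\end{proof}

\begin{remark}\label{rem}
In (a)--(d), let $XX^T$ be invertible and let $M$ be as in Theorem~\ref{thm:NRT}.
\begin{itemize}
\item[(a)] Since $s\le t\le M^{2/N}$, we have $S_{M,\delta}\le N(M^{2/N}+(N-1)\delta)^{N-1}\le NK_\delta^{N-1}$. As $5.3<2e$, it follows that $5.3\|X\|^2S_{M,\delta}<B_\delta$. Thus Theorem~\ref{thm:main} contains Theorem~\ref{thm:NRT}. The second summand in \eqref{old} can be deleted, and $(N+1)^2$ can be replaced by $N-1$ in $K_\delta$.

\item[(b)] For a balanced initialization, \eqref{step} becomes
\[
\eta_k\le\frac{2}{(1+4.3u)\,\|X\|^2M^{2-2/N}\sum_{j=0}^{N-1}\kappa^{-2j/N}} .
\]
For fixed data and fixed positive initial loss this is of order $N^{-1}$. The bound derived in \cite[Remark 2.5(b)]{NRT} is of order $N^{-3}$. Optimizing over $\delta$ in \eqref{old} gains at most a factor of order $\log N$, as one sees by distinguishing whether $\delta$ is below or above $4N^{-3}\log N$.

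\item[(c)] Let $W_1(0),\dots,W_{N-1}(0)$ be orthogonal and $W_N(0)=0$, as in the initialization of \cite{WWM}. Then $\alpha=\beta=(1+c,\dots,1+c,c)$, where $c>0$ solves $c(1+c)^{N-1}=M^2$, is an envelope satisfying \eqref{A} and \eqref{B1}. We have $S_j=M^2/(1+c)$ for $j<N$ and $S_N=(1+c)^{N-1}\le1+(N-1)c(1+c)^{N-2}$. Hence $S\le1+2(N-1)M^2$, and step sizes of order $N^{-1}$ are allowed. Theorem~\ref{thm:NRT} needs $\delta>1$ here, and therefore $\eta_k<\|X\|^{-2}(N+1)^{2-2N}$.

\item[(d)] Condition \eqref{B2} does not involve $\sigma$. For a balanced initialization take
\[
a=\|W_*\|+\|W(0)-W_*\|_F,\qquad\alpha_j=a^{2/N},\qquad\beta_j=K:=\|W_1(0)\|_F^2+3d\,a^{2/N}.
\]
Then $S\le\frac32K^{N-1}$, so that $\eta_k\le1/(4\|X\|^2K^{N-1})$ suffices. This bound is uniform over all data with given $\|X\|$ and $W_*$, however badly conditioned, while \eqref{old} degenerates as $M\to\infty$. The price is an exponential dependence on the depth. There is no conflict with Corollary~\ref{cor:threshold}, where $\|W_*\|$ may be almost as large as $M$.

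\item[(e)] Optimality is meant in the worst case over all problems with the given parameters. For convergence alone, without monotonicity, we claim it only in the setting of Theorem~\ref{thm:optimal}(b). From unbalanced initializations, gradient descent can converge nonmonotonically with larger step sizes \cite{WCZT}.
\end{itemize}
\end{remark}

The description of the limit in \cite[Theorem 2.6]{NRT} remains valid in the whole range \eqref{step}. The step sizes have to be fixed in advance, but they need be neither constant nor convergent to zero.

\begin{corollary}\label{cor:almost}
Fix positive step sizes with $\sum_k\eta_k=\infty$. Let $\mathcal B$ be the set of initializations that satisfy the hypotheses of Theorem~\ref{thm:main} for some envelope. For all $\W(0)\in\mathcal B$ outside a Lebesgue null set, the limit $\W$ of \eqref{GD} has the following properties.
\begin{itemize}
\item[(a)] $L^1(W)=\min\{L^1(A):\rank A\le\rank(WX)\}$.
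\item[(b)] If $N=2$, then $\W$ is a global minimizer of $L^N$.
\end{itemize}
\end{corollary}

We do not address here which rank occurs in (a) when $N\ge3$.

\section{Convergence to critical points}\label{sec:critical}

This section contains the proof of Theorem~\ref{thm:main}. The partial gradients of the loss are
\begin{equation}\label{gradient}
\nabla_{W_j}L^N(\W)=W_{N:j+1}^T\,(W-W_*)XX^T\,W_{j-1:1}^T .
\end{equation}
We first dispose of rank deficient data. Let the columns of $U\in\RR^{d_0\times d}$ be an orthonormal basis of the range of $X$, so that $\Pi=UU^T$. By \eqref{gradient}, the matrix $W_1(k)(I-\Pi)$ does not depend on $k$, and $(W_1(k)U,W_2(k),\dots,W_N(k))$ is the gradient descent sequence for the data $(U^TX,Y)$. The least squares solution for these data is $W_*U$. The matrices $D_j$ and all numbers in Theorem~\ref{thm:main} are the same for both problems. Hence \emph{we assume in this section that $XX^T$ is invertible}, that is, $\Pi=I$ and $d=d_0$.

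\subsection{Auxiliary bounds}

The basic tool is a maximum principle across the layers.

\begin{lemma}\label{lem:maximum}
Let $A_1,\dots,A_n$ be matrices whose product $A_n\cdots A_1$ is defined, and let $\gamma\in(0,\infty)^n$ satisfy
\[
A_{j+1}^TA_{j+1}-A_jA_j^T\succeq(\gamma_{j+1}-\gamma_j)I\quad\text{for }j=1,\dots,n-1.
\]
If $\|v\|\le1$ and $\|A_n\cdots A_1v\|^2\le\gamma_{1:n}$, then $\|A_q\cdots A_1v\|^2\le\gamma_{1:q}$ for $q=1,\dots,n$.
\end{lemma}

\begin{proof}
Put $v_0=v$, $v_j=A_jv_{j-1}$ and $r_j=\|v_j\|^2/\gamma_{1:j}$. Then $r_0\le1$ and $r_n\le1$. Suppose that $\max_jr_j>1$, and let $j$ be the first index at which the maximum is attained. Then $1\le j\le n-1$, the vectors $v_j$ and $v_{j-1}$ are nonzero, and $r_j>r_{j-1}$, that is, $\|v_j\|^2>\gamma_j\|v_{j-1}\|^2$. Since $\|v_j\|^2=\langle A_j^Tv_j,v_{j-1}\rangle$, the Cauchy--Schwarz inequality gives
\[
\|A_j^Tv_j\|^2\ge\frac{\|v_j\|^4}{\|v_{j-1}\|^2}>\gamma_j\|v_j\|^2 .
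\]
By the hypothesis on the matrices,
\[
\|v_{j+1}\|^2\ge\|A_j^Tv_j\|^2+(\gamma_{j+1}-\gamma_j)\|v_j\|^2>\gamma_{j+1}\|v_j\|^2 .
\]
Thus $r_{j+1}>r_j$, a contradiction.
\end{proof}

The next lemma shows that $S$ controls its own sensitivity to perturbations of the envelope.

\begin{lemma}\label{lem:scalar}
Every envelope $(\alpha,\beta)$ has the following properties.
\begin{itemize}
\item[(1)] $\alpha_{p:N}\le\beta_{p:N}$ for $p=1,\dots,N+1$.
\item[(2)] $\alpha_jS_j\ge a^2$ and $\beta_jS_j\ge a^2$ for $j=1,\dots,N$.
\item[(3)] $S(\alpha+\varepsilon,\beta+\varepsilon)\le S\exp(\varepsilon S/a^2)$ for all $\varepsilon\ge0$, where $S=S(\alpha,\beta)$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $\alpha_{p:N}>\beta_{p:N}$. Then $\alpha_j>\beta_j$ for some $j\ge p$. As $\beta_i-\alpha_i$ is nondecreasing, $\alpha_i>\beta_i$ for all $i<p$. This yields $\alpha_{1:N}>\beta_{1:N}$, which is excluded, and proves (1). By (1), both $\alpha_jS_j=\alpha_{1:j}\beta_{j+1:N}$ and $\beta_jS_j=\alpha_{1:j-1}\beta_{j:N}$ are at least $\alpha_{1:N}$, which is (2). From (2) we get
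\[
\alpha_i+\varepsilon\le\alpha_i\exp(\varepsilon S_i/a^2),\qquad\beta_i+\varepsilon\le\beta_i\exp(\varepsilon S_i/a^2).
\]
Each index $i$ occurs at most once in each of the products that make up $S$, so (3) follows.
\end{proof}

\begin{proposition}\label{prop:hessian}
Let $(\alpha,\beta)$ be an envelope of $\W$, and suppose that $\|WX\|\le a\|X\|$ and $\|W\|\le b$. Then, for $0\le q\le N$ and $1\le p\le N+1$,
\begin{gather}
\|W_{q:1}X\|^2\le\alpha_{1:q}\|X\|^2,\qquad\|W_{N:p}\|^2\le\beta_{p:N},\label{outer}\\
\|W_{q:p}\|^2\le\frac{\alpha_{1:q}\,\beta_{p:N}}{a^2}\quad\text{if }p\le q+1.\label{inner}
\end{gather}
Moreover,
\begin{equation}\label{hessian}
\|\nabla^2L^N(\W)\|\le\Big(1+\frac{\|(W-W_*)X\|_F}{a\|X\|}\Big)\|X\|^2S(\alpha,\beta).
\end{equation}
\end{proposition}

\begin{proof}
For the first bound in \eqref{outer}, apply Lemma~\ref{lem:maximum} with $A_j=W_j$, $\gamma=\alpha$ and $v=Xz/\|X\|$, where $z$ is any unit vector. For the second, apply it to all unit vectors with $A_j=W_{N+1-j}^T$ and $\gamma_j=\beta_{N+1-j}$. This is allowed because $\|W^T\|\le b$ and
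\[
A_{j+1}^TA_{j+1}-A_jA_j^T=-D_{N-j}(\W)\succeq(\gamma_{j+1}-\gamma_j)I .
\]

If $p=q+1$, then \eqref{inner} follows from Lemma~\ref{lem:scalar}(1). Let $p\le q$. By Lemma~\ref{lem:scalar}(1) there is $c\ge0$ with $\prod_{i=p}^N(\alpha_i+c)=\beta_{p:N}$. In view of \eqref{outer}, Lemma~\ref{lem:maximum} applies to the matrices $W_p,\dots,W_N$, the numbers $\alpha_p+c,\dots,\alpha_N+c$ and every unit vector. It gives
\[
\|W_{q:p}\|^2\le\prod_{i=p}^q(\alpha_i+c)=\frac{\beta_{p:N}}{\prod_{i=q+1}^N(\alpha_i+c)}\le\frac{\beta_{p:N}}{\alpha_{q+1:N}}=\frac{\alpha_{1:q}\,\beta_{p:N}}{a^2}.
\]

Finally, let $R=(W-W_*)X$. By \eqref{split}, the second derivative of $L^N$ in a direction $\V$ is
\[
\nabla^2L^N(\W)(\V,\V)=\Big\|\sum_{j=1}^NW_{N:j+1}V_jW_{j-1:1}X\Big\|_F^2+2\sum_{i<j}\big\langle R,\,W_{N:j+1}V_jW_{j-1:i+1}V_iW_{i-1:1}X\big\rangle_F .
\]
By \eqref{outer}, $\|W_{N:j+1}\|^2\|W_{j-1:1}X\|^2\le\|X\|^2S_j$. By \eqref{outer} and \eqref{inner}, for $i<j$,
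\[
\|W_{N:j+1}\|^2\,\|W_{j-1:i+1}\|^2\,\|W_{i-1:1}X\|^2\le\beta_{j+1:N}\cdot\frac{\alpha_{1:j-1}\beta_{i+1:N}}{a^2}\cdot\alpha_{1:i-1}\|X\|^2=\frac{\|X\|^2S_iS_j}{a^2}.
\]
Consequently,
\[
\big|\nabla^2L^N(\W)(\V,\V)\big|\le\Big(\|X\|^2+\frac{\|R\|_F\|X\|}{a}\Big)\Big(\sum_{j=1}^N\sqrt{S_j}\,\|V_j\|_F\Big)^2 .
\]
The last factor is at most $S\|\V\|_F^2$ by the Cauchy--Schwarz inequality. This proves \eqref{hessian}.
\end{proof}

\subsection{Approximate preservation of the envelope}

Assume the hypotheses of Theorem~\ref{thm:main}, and put
\[
\varepsilon=\frac{ua^2}{2S},\qquad B=(1+u)e^{u/2}\|X\|^2S,\qquad C(u)=(1+u)e^{u/2}+2u .
\]
The function $C$ is convex on $[0,1]$, with $C(0)=1$ and $C(1)=2\sqrt e+2<5.3$. Hence $C(u)\le1+4.3u$. Since $\rho^2/\varepsilon=2u\|X\|^2S$, condition \eqref{step} implies
\begin{equation}\label{budget}
B+\frac{\rho^2}{\varepsilon}=C(u)\|X\|^2S\le\frac2{\eta_k}\quad\text{for all }k .
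\end{equation}

\begin{proposition}\label{prop:preserve}
Under the hypotheses of Theorem~\ref{thm:main}, the following statements hold for all $k\in\NN_0$, with $\theta=2u/C(u)>0$.
\begin{itemize}
\item[(1)] $\|W_j(k)\|^2\le a^{-2}(\alpha+\varepsilon)_{1:j}(\beta+\varepsilon)_{j:N}$ for $j=1,\dots,N$.
\item[(2)] $\|\nabla^2L^N(\W(k))\|\le B$.
\item[(3)] $L^N(\W(k))-L^N(\W(k+1))\ge\theta\eta_k\|\nabla L^N(\W(k))\|_F^2$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $\GG(k)=(G_1(k),\dots,G_N(k))=\nabla L^N(\W(k))$. We follow the polygon through the iterates. For $k\in\NN_0$ and $0\le t\le\eta_k$ let
\[
\Z(k,t)=\W(k)-t\GG(k),\qquad\omega_j(k,t)=\sum_{\ell<k}\eta_\ell^2\|G_j(\ell)\|_F^2+t^2\|G_j(k)\|_F^2 .
\]
With $Z(k,t)$ denoting the product matrix of $\Z(k,t)$, define
\[
\Psi(k,t)=\frac{\|(Z(k,t)-W_*)X\|_F^2}{\rho^2}+\frac1\varepsilon\sum_{j=1}^N\omega_j(k,t).
\]
Then $\Psi(0,0)=1$ and $\Psi(k,\eta_k)=\Psi(k+1,0)$. We will show that $\Psi$ never exceeds $1$. In the first two steps we fix $(k,t)$ and drop it from the notation.

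\medskip
\textbf{Step 1:} \emph{If $\sum_j\omega_j\le\varepsilon$, then $\Z$ has an envelope $(\alpha',\beta')$ with}
\begin{equation}\label{new}
\alpha'_{1:N}=a^2,\qquad\alpha'\le\alpha+\varepsilon,\qquad\beta'_j=\beta_j+\omega_1+\dots+\omega_j\le\beta_j+\varepsilon .
\end{equation}
By \eqref{gradient}, $W_{j+1}^TG_{j+1}=G_jW_j^T$ at every iterate. So the terms linear in $s$ cancel in $D_j(\W-s\GG)$, and
\[
D_j(\W-s\GG)=D_j(\W)+s^2\big(G_{j+1}^TG_{j+1}-G_jG_j^T\big).
\]
Summing along the polygon, we obtain
\[
(\alpha_{j+1}-\alpha_j-\omega_j)I\preceq D_j(\Z)\preceq(\beta_{j+1}-\beta_j+\omega_{j+1})I .
\]
Define $\beta'$ by \eqref{new}, and let $\alpha'_j=\alpha_j+\omega_j+\dots+\omega_N-\tau$. For $\tau=0$ the product of the $\alpha_j'$ is at least $a^2$. By continuity we can choose $\tau\ge0$ such that all $\alpha'_j$ are positive and their product is $a^2$. The increments of $\alpha'$ and $\beta'$ are the two bounds in the last display, and $\alpha'_{1:N}=a^2\le b^2\le\beta'_{1:N}$. This proves the claim.

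\medskip
\textbf{Step 2:} \emph{If $\Psi\le1$, then $\Z$ satisfies the bounds in} (1) \emph{and} (2).

We have $\sum_j\omega_j\le\varepsilon$, so Step 1 applies. We also have $\|(Z-W_*)X\|_F\le\rho$, so $\|ZX\|\le a\|X\|$ by \eqref{A}. It suffices to prove
\begin{equation}\label{product}
\|Z\|^2\le\beta'_{1:N}.
\end{equation}
Indeed, Proposition~\ref{prop:hessian} then applies to $\Z$ and $(\alpha',\beta')$. Inequality \eqref{inner} with $p=q=j$ gives the bound in (1), and \eqref{hessian} together with Lemma~\ref{lem:scalar}(3) gives
\[
\|\nabla^2L^N(\Z)\|\le(1+u)\|X\|^2S(\alpha+\varepsilon,\beta+\varepsilon)\le(1+u)e^{u/2}\|X\|^2S=B .
\]

Under \eqref{B1}, inequality \eqref{product} follows from $\|Z\|\le\|W_*\|+\rho/\sigma\le b$.

Now assume \eqref{B2}. Lemma~\ref{lem:scalar}(2) gives $a^2/S\le\alpha_1$, and therefore $\varepsilon\le\alpha_1/2$. Let $v$ be a unit eigenvector of $XX^T$ with eigenvalue $\lambda\le\|X\|^2$. For $\ell\le k$ and $0\le s\le\eta_\ell$ put
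\[
h(\ell,s)=\|Z_1(\ell,s)v\|^2-\sum_{i<\ell}\eta_i^2\|G_1(i)v\|^2-s^2\|G_1(\ell)v\|^2 .
\]
By \eqref{gradient}, $G_1(\ell)v=\lambda W_{N:2}(\ell)^T(W(\ell)-W_*)v$. With $y=W(\ell)v$ and $\|W_*v\|\le a$ we get
\[
h(\ell,s)-h(\ell,0)=2s\lambda\langle y,W_*v-y\rangle\le2s\lambda\|y\|(a-\|y\|).
\]
If $\|y\|\ge a$, the right-hand side is nonpositive. If $\|y\|<a$, it is at most $\eta_\ell\|X\|^2a^2/2\le a^2/S\le\alpha_1$. In this second case we use Step 1 at the point $(\ell,0)$, which is allowed because the $\omega_j$ are nondecreasing along the polygon. Lemma~\ref{lem:maximum}, applied to $\W(\ell)$, the first vector of its envelope and $v$, shows that
\[
h(\ell,0)\le\|W_1(\ell)v\|^2\le\alpha_1+\varepsilon\le\tfrac32\alpha_1 .
\]
Thus $h(\ell,s)\le\max\{h(\ell,0),3\alpha_1\}$ in both cases. Since $h(\ell,\eta_\ell)=h(\ell+1,0)$, induction on $\ell$ yields $h(k,t)\le\|W_1(0)v\|^2+3\alpha_1$. Summing over an orthonormal eigenbasis of $XX^T$, we obtain
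\[
\|Z_1\|^2\le\|Z_1\|_F^2\le\|W_1(0)\|_F^2+3d\alpha_1+\omega_1\le\beta_1' .
\]
As $Z_{j+1}^TZ_{j+1}\preceq Z_jZ_j^T+(\beta'_{j+1}-\beta'_j)I$, it follows inductively that $\|Z_j\|^2\le\beta'_j$ for all $j$. This implies \eqref{product}.

\medskip
\textbf{Step 3:} \emph{If $\Psi(k,0)\le1$, then $\Psi(k,t)\le1$ for all $t\in[0,\eta_k]$, and} (3) \emph{holds for $k$.}

We may assume that $g=\|\GG(k)\|_F>0$. Let $T$ be the largest number in $[0,\eta_k]$ such that $\Psi(k,\cdot)\le1$ on $[0,T]$. The derivative of $\Psi(k,\cdot)$ at $0$ is $-2g^2/\rho^2<0$, so $T>0$. By Step 2, the Hessian has norm at most $B$ on the segment from $\W(k)$ to $\Z(k,T)$. Taylor's formula gives
\begin{equation}\label{taylor}
L^N(\Z(k,T))\le L^N(\W(k))-Tg^2+\tfrac12BT^2g^2 .
\end{equation}
By \eqref{split} and \eqref{budget}, this implies
\[
\Psi(k,T)\le\Psi(k,0)-\frac{Tg^2}{\rho^2}\Big(2-T\Big(B+\frac{\rho^2}{\varepsilon}\Big)\Big)\le1-\frac{2Tg^2}{\rho^2}\Big(1-\frac{T}{\eta_k}\Big).
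\]
If $T<\eta_k$, then $\Psi(k,T)<1$, and by continuity $T$ is not maximal. Hence $T=\eta_k$. Now \eqref{taylor} gives (3), because \eqref{budget} implies $1-\frac12\eta_kB\ge1-(1+u)e^{u/2}/C(u)=\theta$.

By Step 3 and induction, $\Psi(k,0)\le1$ and (3) hold for all $k$. Step 2 then yields (1) and (2).
\end{proof}

\subsection{Convergence of the iterates}

We use the following result of Absil, Mahony and Andrews.

\begin{theorem}[{\cite[Theorem 3.2]{AMA}}]\label{thm:AMA}
Let $f:\RR^n\to\RR$ be analytic and $\theta>0$. Suppose that a sequence $(z_k)$ satisfies, for all $k$,
\[
f(z_k)-f(z_{k+1})\ge\theta\|\nabla f(z_k)\|\,\|z_{k+1}-z_k\|,
\]
and that $f(z_{k+1})=f(z_k)$ implies $z_{k+1}=z_k$. Then either $\|z_k\|\to\infty$ or $(z_k)$ converges.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:preserve}(3), the loss is nonincreasing. Since $\|\W(k+1)-\W(k)\|_F=\eta_k\|\nabla L^N(\W(k))\|_F$, the same inequality gives both hypotheses of Theorem~\ref{thm:AMA} for the polynomial $L^N$. The iterates are bounded by Proposition~\ref{prop:preserve}(1), so they converge. Summing Proposition~\ref{prop:preserve}(3) over $k$ gives
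\[
\theta\sum_{k=0}^\infty\eta_k\|\nabla L^N(\W(k))\|_F^2\le L^N(\W(0)).
\]
As $\sum_k\eta_k=\infty$, the gradients tend to zero along a subsequence. By continuity, the gradient vanishes at the limit.
\end{proof}

\section{The limit for almost all initializations}\label{sec:almost}

A critical point is a \emph{strict saddle} if the Hessian has a negative eigenvalue there. Avoidance of strict saddles is proved in \cite{Lee} for constant and in \cite{PPW} for vanishing step sizes, and a general nonautonomous theory is developed in \cite{MB}. The version we need follows from the classical invariant cone argument. We claim no novelty for it and include the short proof for completeness.

\begin{lemma}\label{lem:saddle}
Let $f:\RR^n\to\RR$ be a polynomial, and let $\eta_k>0$ with $\sum_k\eta_k=\infty$. Assume that none of the polynomials $\det(I-\eta_k\nabla^2f)$ vanishes identically. Let $\mathcal S$ be the set of strict saddles $z$ with $\eta_k\|\nabla^2f(z)\|\le2$ for all $k$. Then the set of initial points from which $z_{k+1}=z_k-\eta_k\nabla f(z_k)$ converges to a point of $\mathcal S$ has measure zero.
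\end{lemma}

\begin{proof}
Fix $z\in\mathcal S$ and put $H=\nabla^2f(z)$. Let $P\neq0$ be the orthogonal projection onto the sum of the negative eigenspaces of $H$, and let $-\mu$ be the negative eigenvalue closest to zero. Choose an open ball $U_z$ around $z$ on which $\|\nabla^2f-H\|\le\mu/4$.

Consider two trajectories that stay in $U_z$ for all $k\ge k_0$, and let $w_k$ be their difference. Then $\|w_{k+1}-(I-\eta_kH)w_k\|\le\eta_k\mu\|w_k\|/4$ for $k\ge k_0$. Put $p_k=\|Pw_k\|$ and $q_k=\|(I-P)w_k\|$. If $p_k>q_k$, then $\|w_k\|\le2p_k$. Since $|1-\eta_k\lambda|\le1$ for all eigenvalues $\lambda\ge0$ of $H$, we get
\[
p_{k+1}\ge\big(1+\tfrac12\eta_k\mu\big)p_k>q_k+\tfrac12\eta_k\mu p_k\ge q_{k+1}.
\]
So $p_{k_0}>q_{k_0}$ would imply $p_k\to\infty$, which is impossible. Hence the positions at time $k_0$ of all such trajectories lie on the graph of a Lipschitz map defined on a subset of the proper subspace $\ker P$. They form a null set.

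Outside the zero set of its Jacobian determinant, which is null, each map $\mathrm{id}-\eta_k\nabla f$ is a local diffeomorphism. Preimages of null sets under these maps are therefore null. Thus the initial points whose trajectories stay in $U_z$ from time $k_0$ on form a null set. Countably many of the balls $U_z$ cover $\mathcal S$, and a trajectory converging to a point of $\mathcal S$ eventually stays in one of them. Taking the union over these balls and over $k_0$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:almost}]
The reduction at the beginning of Section~\ref{sec:critical} preserves both assertions, and preimages of null sets under the linear surjection induced by $W_1\mapsto W_1U$ are null. So we may assume that $XX^T$ is invertible. We may also assume that $\mathcal B\ne\emptyset$.

We check the determinant condition of Lemma~\ref{lem:saddle} at the origin. For $N\ge3$ the Hessian of $L^N$ vanishes there. For $N=2$ it is the quadratic form $\V\mapsto-2\langle YX^T,V_2V_1\rangle_F$, whose norm is at most $\|YX^T\|=\|W_*XX^T\|$. Take any element of $\mathcal B$ and its envelope. Then $\|W_*XX^T\|<a\|X\|^2$ by \eqref{A}, and $S=\alpha_1+\beta_2\ge\alpha_1+\alpha_2\ge2a$ by Lemma~\ref{lem:scalar}(1). Hence $\eta_k\|\nabla^2L^N(0)\|<1$ by \eqref{step}. In both cases $I-\eta_k\nabla^2L^N(0)$ is invertible.

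For $\W(0)\in\mathcal B$, the limit $\W$ satisfies $\eta_k\|\nabla^2L^N(\W)\|\le2$ for all $k$, by Proposition~\ref{prop:preserve}(2) and \eqref{budget}. By Lemma~\ref{lem:saddle}, outside a null set of initializations it is not a strict saddle.

We now use \cite[Propositions 6.6, 6.8, 6.9 and 6.11]{BRTW}, combined as in \cite[Section 4]{NRT}: if $XX^T$ is invertible and $\W$ is a critical point of $L^N$ that is not a strict saddle, then $W$ minimizes $L^1$ among the matrices of the same rank, and for $N=2$ the tuple $\W$ is a global minimizer of $L^N$. This gives (b). It also gives (a), because matrices of smaller rank are limits of matrices of rank $\rank W=\rank(WX)$.
\end{proof}

\section{Optimality of the step size condition}\label{sec:optimal}

Both examples start near a global minimizer at which the Hessian has an eigenvalue slightly below $\|X\|^2S$. That such a minimizer is linearly unstable for larger step sizes is the mechanism used in \cite{NS,MM,FCB}. Here we need to realize the value $S$ for every envelope, and to perturb the minimizer without leaving the envelope. Let $v_1$ be a unit eigenvector of $XX^T$ with eigenvalue $\|X\|^2$.

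\begin{proof}[Proof of Theorem~\ref{thm:optimal}(a)]
Let $v_2\perp v_1$ be a unit eigenvector of $XX^T$ with eigenvalue $\sigma^2$. Choose $\tau>0$ so small that $\tilde\alpha=\alpha-\tau$ and $\tilde\beta=\beta-\tau$ are positive and that $\tilde S=S(\tilde\alpha,\tilde\beta)$ satisfies $\eta\|X\|^2\tilde S>2$. The numbers $\tilde a,\tilde b$ associated with this pair satisfy $\tilde a<a$ and $\tilde b<b$. Put
\[
Z_1=\diag\big(\tilde\alpha_1^{1/2},\tilde\beta_1^{1/2}\big)\begin{pmatrix}v_1^T\\v_2^T\end{pmatrix},\qquad Z_j=\diag\big(\tilde\alpha_j^{1/2},\tilde\beta_j^{1/2}\big)\quad(2\le j\le N),\qquad Y=ZX .
\]
Then $D_j(\Z)=\diag(\alpha_{j+1}-\alpha_j,\beta_{j+1}-\beta_j)$, so $(\alpha,\beta)$ is an envelope of $\Z$. Moreover $W_*=Z$, and $a\le b\le\kappa a$ gives
\begin{equation}\label{strict}
\|W_*X\|=\max\{\tilde a\|X\|,\tilde b\sigma\}<a\|X\|,\qquad\|W_*\|=\max\{\tilde a,\tilde b\}<b .
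\end{equation}

Let $e_2=(0,1)^T$ and $\Phi(\W)=e_2^TWv_1$. The partial gradients $\nabla_{W_j}\Phi=W_{N:j+1}^Te_2v_1^TW_{j-1:1}^T$ satisfy
\[
W_{j+1}^T\nabla_{W_{j+1}}\Phi=(\nabla_{W_j}\Phi)W_j^T,\qquad(\nabla_{W_1}\Phi)\Pi=\nabla_{W_1}\Phi .
\]
Hence all $D_j$ are constant along the local solution $\Z^{\,t}$ of $\frac{d}{dt}\Z^{\,t}=\nabla\Phi(\Z^{\,t})$ with $\Z^{\,0}=\Z$. By \eqref{strict}, for small $t$ the initialization $\Z^{\,t}$ has envelope $(\alpha,\beta)$ and satisfies \eqref{A} and \eqref{B1}.

We have $\Z^{\,t}=\Z+t\V+O(t^2)$ with $\V=\nabla\Phi(\Z)$. The derivative of the product map at $\Z$ in the direction $\V$ is
\[
\sum_{j=1}^NZ_{N:j+1}Z_{N:j+1}^T\,e_2v_1^T\,Z_{j-1:1}^TZ_{j-1:1}=\sum_{j=1}^N\tilde\beta_{j+1:N}\,\tilde\alpha_{1:j-1}\,e_2v_1^T=\tilde S\,e_2v_1^T .
\]
Together with \eqref{gradient}, this yields
\[
L^N(\Z^{\,t})=\tfrac12t^2\|X\|^2\tilde S^2+O(t^3),\qquad\nabla L^N(\Z^{\,t})=t\|X\|^2\tilde S\,\V+O(t^2).
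\]
In particular, $\rho$ is positive for small $t>0$ and tends to zero with $t$. One step of size $\eta$ leads to $\Z+t(1-\eta\|X\|^2\tilde S)\V+O(t^2)$, where the loss equals
\[
\tfrac12t^2\big(1-\eta\|X\|^2\tilde S\big)^2\|X\|^2\tilde S^2+O(t^3).
\]
Since $\eta\|X\|^2\tilde S>2$, this exceeds $L^N(\Z^{\,t})$ for all small $t>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}(b)]
Choose $y\in(0,a)$ such that $h=\eta\|X\|^2y^{2-2/N}>2/N$. Let $z_0=v_1$, let $z_j\in\RR^{d_j}$ be unit vectors for $j=1,\dots,N$, and put $Y=yz_Nz_0^TX$. The tuples
\[
W_j=y^{1/N}w\,z_jz_{j-1}^T\quad(j=1,\dots,N),\qquad w\in\RR,
\]
are balanced and have $\rho=y\|X\|\,|1-w^N|$. As $y<a$, they satisfy \eqref{A} and \eqref{B1} for $w$ close to $1$. By \eqref{gradient}, gradient descent preserves this family and acts on it by
\[
w\mapsto\varphi(w)=w+hw^{N-1}(1-w^N).
\]
Let $\psi=\varphi\circ\varphi$. Since $\varphi(0)=0$ and $\varphi(w)>w$ on $(0,1)$, we have $\psi(w)>w$ for small $w>0$. Since $\psi(1)=1$ and $\psi'(1)=(1-hN)^2>1$, we have $\psi(w)<w$ for $w$ slightly below $1$. Hence $\psi$ has a largest fixed point $\bar w$ in $(0,1)$, and $\psi(w)<w$ on $(\bar w,1)$.

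Let $w_0\in(\bar w,1)$. If the iterates $\psi^n(w_0)$ all exceed $\bar w$, they decrease to a fixed point, which must be $\bar w$. Otherwise $\psi^n(w_0)\le\bar w<1=\psi^n(1)$ for some $n$, and then $\psi^n(w)=\bar w$ for some $w\in[w_0,1)$. In both cases there is a starting point in $[w_0,1)$ whose even iterates under $\varphi$ tend to $\bar w$, while its odd iterates tend to $\varphi(\bar w)>\bar w$. From this point gradient descent does not converge. Letting $w_0\to1$ makes $\rho$ arbitrarily small.
\end{proof}

\end{document}
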